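# On confounders and the computability of a causal effect

Claude

*Autonomous unpublished manuscript*

## Abstract

VanderWeele and Shpitser [*Ann. Statist.* **41** (2013) 196–220] defined a confounder as a pre-exposure covariate that belongs to some minimally sufficient adjustment set. They remarked that this agrees with an older idea of Robins and Morgenstern, under which a confounder is a covariate without which, in some context, the causal effect cannot be computed. Effects can, however, be computed by means other than adjustment. We ask whether the two notions still agree when every method is allowed. In one direction they do. If any member is omitted from a minimally sufficient adjustment set, then no method recovers the effect from the remaining members, and this is so at every positive distribution. In the other direction they do not. A set of covariates that identifies a confounded effect must contain a confounder, but it may contain only one, along with any number of indispensable nonconfounders. Indeed, the identification problem of any diagram can be reproduced among the nonconfounders of a diagram with three confounders. The disagreement disappears once each arrow out of a covariate is given an intermediate variable. We also characterize the covariates that satisfy either definition on some elaboration of a diagram, and we show that the least number of covariates needed to compute an effect is NP-hard even to approximate.

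## 1. Introduction

An investigator who calls a variable a confounder often means two things: that the analysis should adjust for it, and that the study may be unable to answer its question if the variable is not recorded. VanderWeele and Shpitser (2013) formalized the first meaning. After comparing six candidates, they proposed that a confounder be a member of some minimally sufficient adjustment set. They connected this proposal to the second meaning through the work of Robins and Morgenstern (1987), for whom a covariate is a confounder, conditional on certain others, if the effect is computable when it is recorded along with them and not otherwise. VanderWeele and Shpitser state that requiring this for some conditioning set yields their own definition. That is so if "computable" means computable by adjusting for some of the recorded covariates. But even when only pre-exposure covariates are recorded, an effect can be identified although no subset of them suffices for adjustment; the "napkin" diagram is the best known example [Pearl and Mackenzie (2018)]. Two questions follow. Could some other formula make do with fewer variables than a minimally sufficient adjustment set? And could a covariate that is not a confounder be indispensable?

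Whether a given set of measured variables identifies an effect was settled by Tian and Pearl (2002), Huang and Valtorta (2006) and Shpitser and Pearl (2006). When identification fails, these results supply one pair of indistinguishable models, and Karvanen (2026) shows that the pair may be taken to be faithful. Neither result says that identification fails at the distribution from which the data actually come. As for which variables are needed, Tikka and Karvanen (2018) give sufficient conditions for discarding a variable, Hammar and Dhir (2023) use minimal observation sets in causal optimization, and Guo, Perković and Rotnitzky (2023) determine the variables that matter for efficiency when all can be measured. Väänänen et al. (2026) study how refining a diagram can make an effect identifiable, and Akbari, Etesami and Kiyavash (2022) study the cheapest experiments that do so. As far as we know, the minimal sets that identify an effect have not been compared with the minimally sufficient adjustment sets.

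Here we make that comparison. The answer to the first question is no, on every diagram and at every positive distribution (Proposition 3). The answer to the second is yes. At least one confounder must be measured, but all the other variables needed may be nonconfounders (Propositions 4 and 5). We then show that the two definitions coincide on diagrams drawn in sufficient detail (Proposition 6), and we consider some consequences for the choice of variables to measure.

## 2. Notation and setting

A *diagram* $G$ is a finite directed acyclic graph whose nodes are a binary exposure $A$, an outcome $Y$ and a set $V$ of covariates. The arrow $A\to Y$ is present, and no other arrow leaves $A$ or $Y$. The covariates are thus nondescendants of $A$, and mediators have been marginalized. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{An}(v)$ for its ancestors, including $v$. We let $D$ consist of $Y$ and the covariates that have a directed path to $Y$ avoiding $A$, so that $\mathrm{An}(Y)=\mathrm{An}(A)\cup D$.

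A *model* on $G$ gives each node $v$ a finite set of at least two values and a strictly positive conditional distribution $p_v=p_v(x_v\mid x_{\mathrm{pa}(v)})$. The joint distribution is $\prod_v p_v$. The distribution of the potential outcome $Y_a$ is the marginal for $Y$ of $\prod_{v\ne A}p_v$ evaluated at $x_A=a$ [Pearl (1995)]. We do not assume faithfulness.

A set $S\subseteq V$ is *sufficient* if it blocks every backdoor path from $A$ to $Y$. This is the condition under which the diagram guarantees $Y_a\perp\!\!\!\perp A\mid S$ [Pearl (1995), Shpitser, VanderWeele and Robins (2010)].

We say that the effect is *computable from $S$ in a given model* if every model on $G$ with the same distribution of $(S,A,Y)$ has the same distributions of $Y_0$ and of $Y_1$. As is usual in nonparametric identification, the number of values of an unmeasured covariate is not known and may differ between these models. A set is *identifying* if the effect is computable from it in every model. Sufficient sets are identifying, and so are supersets of identifying sets. A set is *minimally* sufficient, or *minimally* identifying, if it has the property and none of its proper subsets does.

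Relative to a set $S$ of measured covariates, we call an arrow *hidden* if its tail lies in $V\setminus S$. A set $F$ of nodes is *linked* if it is connected by the hidden arrows that have both ends in $F$, directions being ignored. The *components* of a set are its maximal linked subsets.

Finally, let $M$ be the undirected graph on $\mathrm{An}(Y)$ obtained by deleting $A\to Y$, joining any two nodes that have a common child in $\mathrm{An}(Y)$, and dropping directions. The Appendix reviews four standard facts, (F1)–(F4), about these objects. The one used most often is (F2): a set $S\subseteq \mathrm{An}(Y)$ is sufficient exactly when $A$ and $Y$ lie in different components of $\mathrm{An}(Y)$.

## 3. Two definitions for a confounder

The first definition is the one recommended by VanderWeele and Shpitser (2013), their Definition 4. We reserve the word "confounder" for it.

**Definition 1.** A covariate $C$ is a *confounder* if it belongs to some minimally sufficient set.

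The second takes the word "computable" literally. We do not suggest that Robins and Morgenstern, who wrote before the general theory of identification on diagrams, intended this reading.

**Definition 2.** A covariate $C$ is an *identifier* if there is a set $X\subseteq V$ such that $X\cup\{C\}$ is identifying and $X$ is not.

Since supersets of identifying sets are identifying, an identifier is the same thing as a member of some minimally identifying set. Both definitions are relative to a diagram and range over all the covariates on it, whether or not a particular study records them.

VanderWeele and Shpitser judged definitions by several properties, of which we will consider two. Their *Property 1* is that the covariates satisfying the definition together form a sufficient set. Their *Property 2A* is that each such covariate turns some insufficient set into a sufficient one. Definition 1 has both.

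## 4. Criteria for computability

The obstacle to identification is the hedge of Shpitser and Pearl (2006). It is ordinarily described after the unmeasured variables have been projected away. Because we will be varying which covariates are measured, we describe it on the full diagram.

**Definition 3.** A *hedge* for $S$ is a pair $(R,F)$ of linked sets such that $Y\in R\subseteq D$, $R\cup\{A\}\subseteq F$, and every node of $F\setminus R$ has a child in $F$. If $R=\{Y\}$, we call $F$ a *simple hedge*.

Any hedge has $F\subseteq\mathrm{An}(Y)$, and a hedge for $S$ is a hedge for every subset of $S$. The next result is the completeness theorem of Huang and Valtorta (2006) and Shpitser and Pearl (2006) in this notation. The first half of the proof follows Tian and Pearl (2002). The second half adapts the parity idea of Shpitser and Pearl so that it can start from an arbitrary model, which we will need afterwards.

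**Proposition 1.** *A set $S$ is identifying if and only if there is no hedge for $S$.*

*Proof.* Suppose first that there is no hedge. Call a set $F$ *closed* if it contains every unmeasured parent of each of its nodes. For closed $F$, let $Q_F$ be the sum of $\prod_{v\in F}p_v$ over the values of the unmeasured nodes of $F$. This is a positive function of the values of $(S,A,Y)$. When $F$ contains every node it is their distribution. We use two rules.

(i) If $v\in F$ has no child in $F$, then $F\setminus\{v\}$ is closed. Moreover, $Q_{F\setminus\{v\}}$ equals $\sum_{x_v}Q_F$ if $v$ is measured and equals $Q_F$ otherwise.

(ii) If $F'$ is a union of components of $F$, then $F'$ is closed, $Q_F=Q_{F'}Q_{F\setminus F'}$, and $Q_{F'}$ is determined by $Q_F$.

Rule (i) holds because $p_v$ sums to one. The factorization in (ii) holds because the two products involve no unmeasured variable in common. For the last claim in (ii), list $F$ in a topological order $v_1,v_2,\ldots$ and put $F_i=\{v_1,\ldots,v_i\}$. Rule (i) determines each $Q_{F_i}$. Since $Q_{F_i}=Q_{F_i\cap F'}Q_{F_i\setminus F'}$, we have
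$$Q_{F'}=\prod_{i:\,v_i\in F'}Q_{F_i}/Q_{F_{i-1}}.$$

Let $R$ be the component of $D$ that contains $Y$. Then $\mathrm{pr}(Y_a=y)$ is the sum of $Q_D=Q_RQ_{D\setminus R}$ over the values of $S\cap D$. The function $Q_{D\setminus\{Y\}}$ is the distribution of $S\cap D$, and it determines $Q_{D\setminus R}$ by (ii). To obtain $Q_R$, begin with $F$ equal to the set of all nodes. Repeatedly delete nodes outside $R$ that have no child in $F$, and replace $F$ by its component containing $Y$, until neither operation changes $F$. At each stage $R\subseteq F$, and $Q_F$ is determined by the observed distribution. The final set does not contain $A$, since $(R,F)$ would otherwise be a hedge. Each of its nodes therefore has a directed path to $R$ avoiding $A$, so $F\subseteq D$. As $F$ is linked, $F=R$. Thus $S$ is identifying.

Now let $(R,F)$ be a hedge, and start from any model. For $v\in R$, let $g_v(x_v,x_{\mathrm{pa}(v)})$ be functions with $|g_v|\le1$ and $\sum_{x_v}g_v=0$. We will construct a second model by appending coordinates to unmeasured covariates. The joint distribution of the original coordinates will be unchanged, while their distribution under an intervention on $A$ will change by
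$$\delta\prod_{v\in R}g_v\prod_{v\notin R\cup\{A\}}p_v. \tag{1}$$
Here $\delta>0$ depends only on the starting model and the hedge.

Let $\Pi$ be the set of all parents of nodes of $F$, so that $F\setminus R\subseteq\Pi$. We let an index $k$ run over the symbol $0$ and the configurations $z$ of $\Pi$. Put $F_0=R$, $c_0=1$ and $g_{0,v}=g_v$. For each $z$, choose values $z'_v\ne z_v$ and put
$$F_z=F,\qquad c_z=-\prod_{v\in F\setminus R}p_v(z_v\mid z_{\mathrm{pa}(v)}),$$
$$g_{z,v}=1\{x_{\mathrm{pa}(v)}=z_{\mathrm{pa}(v)}\}\times\begin{cases}g_v, & v\in R,\\ 1\{x_v=z_v\}-1\{x_v=z'_v\}, & v\in F\setminus R.\end{cases}$$
Every $g_{k,v}$ sums to zero over $x_v$. Because $F\setminus R\subseteq \Pi$, we have $\prod_{v\in F}g_{z,v}=1\{x_\Pi=z\}\prod_{v\in R}g_v$. It follows that
$$\sum_k c_k\prod_{v\in F_k}g_{k,v}\prod_{v\notin F_k}p_v=0. \tag{2}$$

For each $k$, choose a spanning tree of $F_k$ made of hidden arrows. For each arrow of each tree, append a new independent fair sign $\pm1$ to the value of the tail of the arrow. Let $\sigma_{k,v}$ be the product of the signs on the arrows of the $k$th tree that meet $v$. Each of these signs is part of $v$ or of a parent of $v$. Choose numbers $\varepsilon_{k,v}$ of absolute value $|\delta c_k|^{1/|F_k|}$ whose product over $v\in F_k$ is $\delta c_k$. Given its parents and its own signs, let the original coordinate of $v$ have distribution
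$$p_v+\sum_{k:\,v\in F_k}\varepsilon_{k,v}\,\sigma_{k,v}\,g_{k,v}.$$
For small $\delta$ these expressions are positive, and they define a model on $G$.

Multiply them over $v$, expand, and average over the signs. In a term of the expansion, let $J_k\subseteq F_k$ be the set of nodes that contribute their $k$th summand. The product $\prod_{v\in J_k}\sigma_{k,v}$ is the product of the signs on those arrows of the $k$th tree that have exactly one end in $J_k$. The term thus has mean zero unless every $J_k$ is empty or equal to $F_k$. The sets $J_k$ are disjoint and every $F_k$ contains $Y$, so in a surviving term at most one of them is nonempty. The distribution of the original coordinates is therefore $\prod_vp_v$ plus $\delta$ times the left side of (2), which is zero. Under an intervention the factor for $A$ is omitted, so no $J_z$ can equal $F$. Only the correction for $k=0$ then survives, and this is (1).

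It remains to choose the starting model and the $g_v$ so that (1) alters the effect. For each $r\in R\setminus\{Y\}$, follow a directed path in $D$ from $r$ toward $Y$ until it first returns to $R$. Call the node reached $r^*$, and let $n_r$ be the number of interior nodes of the path. Let $Y$ be a single sign $x_{Y,Y}$, and let each covariate $v$ be a vector of signs $(x_{v,r})_{r\in R}$. Generate $A$ and all the signs by independent fair coins, with one exception: at an interior node of the path for $r$, the $r$th coordinate agrees with the $r$th coordinate of the preceding node with probability $3/4$. Let $t_r$ be the $r$th coordinate of the node that precedes $r^*$, and put
$$g_v=x_{v,v}\prod_{r:\,r^*=v}t_r\qquad (v\in R),$$
with $g_Y$ further multiplied by $1\{x_A=1\}$. The $p_v$ for $v\in R$ are constant. Hence (1) leaves $E(Y_0)$ unchanged and changes $E(Y_1)$ by a positive multiple of
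$$E\prod_{r\ne Y}x_{r,r}t_r=\prod_{r\ne Y}2^{-n_r}>0.$$
Thus $S$ is not identifying. ∎

Proposition 1 leaves open the possibility that a set which is not identifying nonetheless determines the effect in the population under study. The next result says exactly when this possibility is excluded.

**Proposition 2.** *There is no model in which the effect is computable from $S$ if and only if there is a simple hedge for $S$. In that case every model admits a $\delta>0$ with the following property. For any distributions $q_0,q_1$ satisfying $|q_a(y)-\mathrm{pr}(Y_a=y)|\le\delta$ for all $a$ and $y$, some model has the same distribution of $(S,A,Y)$ and has $Y_0\sim q_0$ and $Y_1\sim q_1$.*

*Proof.* Given a simple hedge, take $g_Y=\{q_a(y)-\mathrm{pr}(Y_a=y)\}/\delta$ in (1). Summing (1) over the covariates shows that $\mathrm{pr}(Y_a=y)$ changes by $\delta g_Y$, as required.

Suppose there is no simple hedge. We show that $Y_a$ is uniform in every model in which $(S,A,Y)$ is uniform, so that the effect is computable in any such model. Run the deletion procedure in the proof of Proposition 1 with $\{Y\}$ in place of $R$. It ends at a set that does not contain $A$. Rules (i) and (ii) turn constant functions into constant functions, so $Q_F$ is constant for every set $F$ encountered.

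Let $H_F$ be the sum of $Q_{F\setminus\{A\}}$ over the values of $F\cap S$. We show by backward induction that $H_F$ is constant. This is clear for the final set. Deleting a childless node, which is never $A$ or $Y$, does not change $H_F$. Suppose instead that $F$ is replaced by its component $F'$, and put $F''=F\setminus F'$. Then
$$Q_{F\setminus\{A\}}=Q_{F'\setminus\{A\}}\,Q_{F''\setminus\{A\}}.$$
The last factor is constant by (ii), followed by (i) if $A\in F''$. So $H_F$ is a constant multiple of a sum of values of $H_{F'}$, and is constant. For the initial set, $H_F=\mathrm{pr}(Y_a=y)$. ∎

The two criteria are different. Consider $A\leftarrow U_1\to C_1\leftarrow U_2\to Y$ with the further arrows $C_1\to C_2\to Y$ and $A\to Y$, and let $S=\{C_1,C_2\}$. There is a hedge with $R=\{Y,U_2,C_1,U_1\}$ and $F=R\cup\{A\}$. A simple hedge would have to contain $C_1$, and hence $C_2$, which meets no hidden arrow. The effect is therefore computable from $S$ in some models and not in others.

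## 5. Properties of the two definitions

A minimally sufficient set is by definition minimal only for the purpose of adjustment. Our main result is that it is minimal for every method, in every model.

**Proposition 3.** *On every diagram, each proper subset of a minimally sufficient set has a simple hedge, and so there is no model in which the effect is computable from it. In particular, every minimally sufficient set is minimally identifying, and every confounder is an identifier.*

*Proof.* Let $S$ be minimally sufficient. By (F1), $S\subseteq\mathrm{An}(Y)$. Relative to $S$, let $F_A$ and $F_Y$ be the components of $\mathrm{An}(Y)$ that contain $A$ and $Y$. They are distinct by (F2).

Take any $s\in S$. Since $S\setminus\{s\}$ is not sufficient, (F2) shows that $F_A$ and $F_Y$ merge when the arrows out of $s$ become hidden. The only components that merge are those containing $s$ or a child of $s$. Thus
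$$\text{each of } F_A \text{ and } F_Y \text{ contains } s \text{ or a child of } s. \tag{3}$$
As $s$ lies in at most one of the two, it has a child in $F_A\cup F_Y$.

Now fix $C\in S$ and put $F=F_A\cup F_Y\cup\{C\}$. By (3), $F$ is linked relative to $S\setminus\{C\}$. We have just seen that every member of $S$ has a child in $F$. A covariate in $F\setminus S$ has a child in $\mathrm{An}(Y)$, and the arrow to that child is hidden, so the child is in $F$. Finally, $A$ has the child $Y$. Hence $F$ is a simple hedge for $S\setminus\{C\}$ and for all of its subsets. The conclusions follow from Proposition 2. ∎

Intuitively, a method other than adjustment must at some point discard a variable that ties the exposure to the outcome, and it can do so only after that variable has been separated from its children. Minimality prevents this. Every member of $S$ is needed to keep the two sides apart, and so every member has a child on one of the sides. The proof thus uses the necessity of all the members of $S$, and not just of the one omitted.

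The conclusion does depend on the model being nonparametric. Consider the diagram with arrows
$$A\leftarrow U_1\to C_1\to C_2\leftarrow U_2\to Y,\qquad C_2\to A\to Y,\qquad A\leftarrow C_3\to Y.$$
Here $\{C_1,C_2,C_3\}$ is minimally sufficient. Yet $C_1$ is an instrument, and in a linear model it would in general determine the effect by itself.

We turn to the converse. It is at least true that confounders cannot be avoided altogether.

**Proposition 4.** *If the empty set is not sufficient, then there is a backdoor path without colliders on which every covariate is a confounder. Consequently, there is no model in which the effect is computable from the nonconfounders alone.*

*Proof.* Some backdoor path has no collider, so $\mathrm{An}(A)\cap D$ is nonempty. Fix a topological order, and let $t$ be the last node of this intersection. Form a path $t=a_0\to a_1\to\cdots\to A$ by letting $a_{i+1}$ be the last child of $a_i$ in $\mathrm{An}(A)$. Form a path $t=y_0\to y_1\to\cdots\to Y$ by letting $y_{j+1}$ be the last child of $y_j$ in $D$.

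In the rest of the argument we restrict to $\mathrm{An}(Y)$ and ignore the arrow $A\to Y$. By the choice of $t$, for $i\ge1$ the node $a_i$ and its children lie in $\mathrm{An}(A)\setminus D$. Likewise, for $j\geq1$ the node $y_j$ and its children lie in $D\setminus\mathrm{An}(A)$. The two paths therefore meet only at $t$, and no such $a_i$ and $y_j$ are adjacent in $M$.

Suppose $a_i$ and $a_j$ were adjacent in $M$ with $j\ge i+2$. Then either $a_j$ or a child of $a_j$ would be a child of $a_i$. This child would lie in $\mathrm{An}(A)$ and come after $a_{i+1}$, contrary to the choice of $a_{i+1}$. The same argument applies to the $y_j$. The two paths thus form a chordless path from $A$ to $Y$ in $M$, and its covariates are confounders by (F3). Its nodes form a simple hedge for any set that contains no confounder, and Proposition 2 applies. ∎

One might hope to go further and show that nonconfounders are never needed. Consider, however, the diagram with five covariates and arrows
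$$U_1\to W\leftarrow U_2,\qquad W\to Z\to B\to A\to Y,\qquad U_1\to A,\qquad B\leftarrow U_2\to Y. \tag{4}$$
This is the napkin diagram with one further node, $B$. Any diagram $G_0$, with covariates $V_0$, can be *attached* to (4) as follows. Keep the arrows among $V_0$, redirect the arrows from $V_0$ into $A$ so that they enter $U_1$, and redirect those from $V_0$ into $Y$ so that they enter $U_2$.

**Proposition 5.** *Let $G$ be obtained by attaching any diagram $G_0$ to (4). The minimally sufficient sets of $G$ are $\{U_2\}$ and $\{U_1,B\}$. The minimally identifying sets of $G$ are these two, together with the sets $\{W,Z,B\}\cup T$ in which $T$ is minimally identifying on $G_0$.*

*Proof.* If $U_2$ is measured, no hidden arrow meets $Y$. If $U_1$ and $B$ are measured, none meets $A$. Both sets are thus sufficient. If $U_2$ is unmeasured, then $\{A,B,U_2,Y\}$ is linked unless $B$ is measured, and $\{A,U_1,W,U_2,Y\}$ is linked unless $U_1$ is measured. The first assertion follows from (F1) and (F2).

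For the second, consider a set $S$ that contains neither of these two sets. If $B\notin S$, then $\{A,B,U_2,Y\}$ is a simple hedge. Suppose then that $B\in S$, so that $U_1,U_2\notin S$. If $W$ or $Z$ is unmeasured, the seven nodes of (4) form a simple hedge. We may therefore suppose that $S=\{W,Z,B\}\cup T$ with $T\subseteq V_0$. By Proposition 1, it is enough to show that $S$ has a hedge on $G$ exactly when $T$ has one on $G_0$. Let $\phi$ fix $V_0$ and send the exposure and outcome of $G_0$ to $U_1$ and $U_2$. The set $D$ of $G$ consists of $Y$ and the image under $\phi$ of the corresponding set of $G_0$.

If $(R_0,F_0)$ is a hedge for $T$, then $(\phi(R_0)\cup\{Y\},\ \phi(F_0)\cup\{A,Y\})$ is a hedge for $S$, because $U_1\to A$ and $U_2\to Y$ are hidden.

Conversely, let $(R,F)$ be a hedge for $S$. No hidden arrow meets $Z$, so $Z\notin F$. The node $W$ is outside $D$ and has $Z$ as its only child, so $W\notin F$. The only hidden arrows meeting $A$, $B$ and $Y$ are $U_1\to A$, $U_2\to B$ and $U_2\to Y$. Hence $U_1,U_2\in F$, and the sets
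$$F'=F\setminus\{A,B,Y\},\qquad R'=(R\setminus\{Y\})\cup\{U_2\}$$
are linked. All children of nodes of $V_0$ lie in $V_0\cup\{U_1,U_2\}$. It follows that $(\phi^{-1}(R'),\phi^{-1}(F'))$ is a hedge for $T$. ∎

In (4) itself, then, $W$ and $Z$ are identifiers but not confounders. The formula that uses them is easily described. For any $z$, put $q_z(b,a,y)=\sum_w\mathrm{pr}(b,a,y\mid w,z)\,\mathrm{pr}(w)$. This is the distribution that would arise if $Z$ were set to $z$. Under that intervention $B$ is no longer a descendant of the collider $W$ and may safely be adjusted for, so that
$$\mathrm{pr}(Y_a=y)=\sum_b q_z(y\mid a,b)\,q_z(b).$$

Proposition 5 shows that Proposition 4 cannot be improved. If $G_0$ consists of $n$ independent common causes of exposure and outcome, we obtain a minimally identifying set with $n+3$ members, of which only $B$ is a confounder. More generally, whatever pattern of identification can occur among the covariates of a diagram can also occur among nonconfounders. Restricting attention to confounders can, moreover, be arbitrarily costly. If $U_1$ and $U_2$ in (4) are each replaced by $N$ nodes with the same children, the same proof shows that an identifying set made up of confounders has at least $N$ members, whereas $\{W,Z,B\}$ remains identifying.

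The discrepancy nevertheless depends on how finely the diagram is drawn. Let $G^+$ be obtained from $G$ by replacing each arrow $u\to v$ out of a covariate with $u\to m_{uv}\to v$, where $m_{uv}$ is a new covariate. Call a backdoor path *ancestral* if all of its nodes lie in $\mathrm{An}(Y)$.

**Proposition 6.** *On every diagram, each identifier lies on an ancestral backdoor path. On $G^+$, each covariate on an ancestral backdoor path is a confounder. Thus Definitions 1 and 2 coincide on $G^+$, and every identifier on $G$ is a confounder on $G^+$.*

*Proof.* Let $K$ consist of $A$, $Y$ and the nodes of the ancestral backdoor paths. Suppose that $C\notin K$ and that $X$ is not identifying. Take a hedge $(R,F)$ for $X$. By (F4), a path within $\mathrm{An}(Y)$ between two nodes of $K$ stays in $K$. So $R\cap K$ and $F\cap K$ are linked, by arrows that do not meet $C$. A node of $(F\setminus R)\cap K$ has a directed path to $Y$ whose second node is in $F$, and this path also stays in $K$. Hence $(R\cap K,F\cap K)$ is a hedge for $X\cup\{C\}$. This shows that $C$ is not an identifier.

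The ancestral backdoor paths of $G^+$ are the subdivisions of those of $G$. Let $C$ lie on one of them. The first arrow of a directed path from $C$ to $Y$ then also lies on one, by (F4). We may thus choose an ancestral backdoor path $\pi$ of $G^+$ on which $C$ is not a collider. Deleting the colliders of $\pi$ gives a path through $C$ in the graph $M$ of $G^+$.

That graph has only two kinds of edge. The first kind joins $m_{uv}$ to $u$ or to $v$; if $m_{uv}$ is on $\pi$, these are its neighbors on $\pi$. The second kind joins $m_{uv}$ to $m_{u'v}$; if both are on $\pi$, then $v$ is a collider between them, and they are consecutive after its deletion. The path is therefore chordless, and $C$ is a confounder by (F3). The remaining assertions follow with Proposition 3. ∎

The first part of Proposition 6 is close to the result of Tikka and Karvanen (2018) on pruning variables that are attached to the rest of a diagram through a single node. The second part shows that nothing more can be pruned once every arrow out of a covariate is allowed an intermediate variable.

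We can now say which of the two properties Definition 2 has.

**Proposition 7.** *Definition 2 satisfies Property 1 on every diagram. It does not satisfy Property 2A.*

*Proof.* The parents of $A$ form a sufficient set, so a minimally sufficient set exists. The set of all identifiers contains it, by Proposition 3, and lies in $\mathrm{An}(Y)$, by Proposition 6. It is therefore sufficient by (F2). In (4), all the covariates lie in $\mathrm{An}(Y)$, so a set is sufficient exactly when it contains $U_2$ or both $U_1$ and $B$. Adding the identifier $W$ thus never makes an insufficient set sufficient. ∎

## 6. Some extensions and further results

The formula for (4) relies on the absence of arrows from measured covariates to the outcome. For an investigator unwilling to assume such absences, the agreement stated by VanderWeele and Shpitser is exact.

**Proposition 8.** *A set $S$ is sufficient if and only if it is identifying on the diagram obtained by adding an arrow from each member of $S$ to $Y$.*

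*Proof.* A path that uses a new arrow has a member of $S$ as a noncollider, and the new arrows give no node a new descendant in $S$. So $S$ is sufficient on the new diagram exactly when it is sufficient on the old one, and in that case it is identifying.

Suppose $S$ is not sufficient. On the new diagram $S\subseteq\mathrm{An}(Y)$, so by (F2) one component $F$ of $\mathrm{An}(Y)$ contains both $A$ and $Y$. The exposure and the measured covariates have the child $Y$. Each unmeasured covariate in $F$ has a child in $\mathrm{An}(Y)$, and hence in $F$. Thus $F$ is a simple hedge. ∎

VanderWeele and Shpitser also defined a confounder conditional on a set of covariates that will be adjusted for in any case. Proposition 3 does not extend to this notion. In (4), $U_2$ is a confounder conditional on $\{W,Z,B\}$, although that set is already identifying.

They further observed that a confounder remains one when the diagram is elaborated. Proposition 6 suggests asking which other covariates can become confounders in this way. We call $G'$ an *elaboration* of $G$ if it contains the nodes of $G$, called *old*, together with any number of *new* covariates, and two conditions hold. First, $u\to v$ is an arrow of $G$ exactly when $G'$ has a directed path from $u$ to $v$ whose interior nodes are all new. Second, no new node has directed paths of this kind to two different old nodes. In other words, marginalizing the new nodes returns $G$.

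**Proposition 9.** *For a covariate $C$ of $G$, the following are equivalent: (a) $C$ is a confounder on some elaboration of $G$; (b) $C$ is an identifier on some elaboration of $G$; (c) $C$ lies on a path from $A$ to $Y$ in the graph $M$ of $G$.*

*Proof.* Proposition 3 shows that (a) implies (b).

Suppose (b) holds on $G'$. By Proposition 6 and its proof, $C$ is a noncollider on some ancestral backdoor path $\pi$ of $G'$. Define the *target* of an arrow of $\pi$ to be its head, if the head is old, and otherwise the unique old node first reached from the head along directed paths. Two consecutive arrows of $\pi$ have the same target whenever they meet at a new node or at a collider. List in order the old nodes of $\pi$ that are not colliders. The list begins with $A$, ends with $Y$ and contains $C$. Between two consecutive entries, all the arrows have the same target $w\in\mathrm{An}(Y)$. Each of the two entries is then either $w$ or a covariate that is a parent of $w$ in $G$. They are thus adjacent in $M$, which proves (c).

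Suppose (c) holds. Each edge of the path that does not come from an arrow joins two covariates $u,v$ with a common child $w\in\mathrm{An}(Y)$. For each such edge, add a new node $m$ with arrows $u\to m\leftarrow v$ and $m\to w$. In the resulting diagram $G'$, the covariate $C$ lies on an ancestral backdoor path. By Proposition 6 it is a confounder on $(G')^+$, which is an elaboration of $G$. ∎

Condition (c) is weak. In the diagram $Z\to A\leftarrow U\to Y$ with $A\to Y$, the instrument $Z$ satisfies it. Indeed, suppose that $U$ acts on $A$ only through a covariate $m$ that is also affected by $Z$. Then $\{m,Z\}$ is minimally sufficient.

We consider, lastly, how many covariates must be recorded. A smallest sufficient set is a minimum separator in $M$ and can be found in polynomial time [Tian, Paz and Pearl (1998), van der Zander, Liśkiewicz and Textor (2019)]. No such method can be expected for identifying sets. We use the following theorem of Dinur and Safra (2004). For every $\epsilon>0$, given a formula of size $s$ built from variables by conjunction and disjunction, it is NP-hard to approximate within a factor $2^{(\log s)^{1-\epsilon}}$ the least number of true variables in a satisfying assignment.

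**Proposition 10.** *For every $\epsilon>0$, it is NP-hard to approximate the size of a smallest identifying set within a factor $2^{(\log|V|)^{1-\epsilon}}$.*

*Proof.* Take such a formula $\varphi$ in $n$ variables, written so that every connective has two arguments. Let $k\ge1$ be its optimum. We construct a diagram from single covariates and groups of covariates, where an arrow to or from a group stands for an arrow to or from each of its members. There is a single covariate $Z_\psi$ for each subformula $\psi$, and a group $U$ with $U\to Y$. The remaining nodes and arrows, besides $A\to Y$, are as follows.

- For a variable $i$, there is a group $C_i$ with $U\to C_i\to Z_i\to A$.
- For $\psi=\alpha\wedge\beta$, there are arrows $U\to Z_\psi$, $Z_\psi\to Z_\alpha$ and $Z_\psi\to Z_\beta$.
- For $\psi=\alpha\vee\beta$, there are a single covariate $W_\psi$ and a group $U_\psi$, with $U\to W_\psi\leftarrow U_\psi\to Z_\psi$, $W_\psi\to Z_\alpha$ and $Z_\psi\to Z_\beta$.
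- There are a single covariate $W_0$ and a group $U_0$, with $U\to W_0\leftarrow U_0\to A$ and $W_0\to Z_\varphi$.

The graph is acyclic, and $D=U\cup\{Y\}$. Let $L$ be the set of single covariates and put $\ell=|L|$. Give each group $C_i$ exactly $\ell$ members. Give each of the other groups, which we call *large*, $\ell(n+1)+1$ members.

Let $S\supseteq L$ omit at least one member of every large group, and call variable $i$ true if $C_i\subseteq S$. Suppose that $\varphi$ is false. Form $F$ from $A$, $Y$, $W_0$, one unmeasured member of each of $U$ and $U_0$, and the nodes $Z_\psi$ for all false $\psi$. Add an unmeasured member of $C_i$ for each false variable $i$, and add $W_\psi$ and an unmeasured member of $U_\psi$ for each false disjunction $\psi$. The set $F$ is linked through the member of $U$. A false conjunction has a false argument and a false disjunction has two, so every node of $F$ other than $Y$ has a child in $F$. Thus $F$ is a simple hedge.

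Conversely, let $S$ consist of $L$ and the groups $C_i$ of the true variables in some assignment, and suppose that $(R,F)$ is a hedge for $S$. Since $L\cap D=\varnothing$, every node of $L\cap F$ has a child in $F$. We show by induction that $Z_\psi\in F$ implies that $\psi$ is false. For a variable $i$, some hidden arrow must meet $Z_i$, so $C_i$ is unmeasured. For a conjunction, $F$ contains $Z_\alpha$ or $Z_\beta$. For a disjunction, every path of hidden arrows from $Z_\psi$ to $Y$ passes through $W_\psi$. Hence $W_\psi\in F$, and $F$ contains both $Z_\alpha$ and $Z_\beta$. This completes the induction. Every path of hidden arrows from $A$ to $Y$ passes through $W_0$, so $Z_\varphi\in F$ and $\varphi$ is false.

Let $\tau$ be the size of a smallest identifying set. The last paragraph and Proposition 1 give $\tau\le\ell(k+1)$, so such a set contains no large group in full. It remains identifying when $L$ is added, and so the groups $C_i$ that it contains define a satisfying assignment. Hence
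$$\ell k\le\tau\le\ell(k+1)\le2\ell k.$$
The diagram has size polynomial in $s$. For large $s$, an approximation to $\tau$ within the stated factor would therefore approximate $k$ within $2^{(\log s)^{1-\epsilon/2}}$. ∎

## 7. Concluding remarks

We have compared two meanings of "confounder": a covariate that may be needed for adjustment, and a covariate that may be needed to compute the effect at all. The first implies the second. A minimally sufficient adjustment set cannot be shortened by any nonparametric method, however favorable the positive distribution from which the data come. This gives the definition of VanderWeele and Shpitser a justification that does not depend on a preference for adjustment.

The second meaning does not imply the first. When no sufficient set can be measured, the fact that a covariate is not a confounder is no reason to leave it unrecorded. Such a covariate may be indispensable, and whenever it is, it becomes a confounder on a more detailed version of the same diagram.

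Our results concern a single exposure, pre-exposure covariates and models with finitely many values. They do not cover identification through measured mediators, or through restrictions on the number of values of an unmeasured variable [Kuroki and Pearl (2014)]. On a fixed diagram we have placed the identifiers between the confounders and the covariates on ancestral backdoor paths, but we have no exact description of them simpler than the one that Proposition 1 provides.

## Appendix

### Review of separation and blocks

Paths have distinct nodes throughout. A path is *chordless* if no edge joins two of its nonconsecutive nodes. We use the following theorem of Lauritzen et al. (1990). In a directed acyclic graph, $S$ blocks all paths between two nodes exactly when it separates them in the moral graph of the ancestors of $S$ and the two nodes. The moral graph is formed by joining parents of a common child and dropping directions. We apply the theorem to $G$ with $A\to Y$ deleted, in which the paths from $A$ to $Y$ are the backdoor paths of $G$.

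**(F1)** *Every minimally sufficient set lies in $\mathrm{An}(Y)$* [Tian, Paz and Pearl (1998)]. The moral graph for any $S$ contains $M$. So if $S$ is sufficient, then $S\cap\mathrm{An}(Y)$ separates $A$ from $Y$ in $M$ and is sufficient as well.

**(F2)** *For a set of covariates $S\subseteq\mathrm{An}(Y)$, the following are equivalent: $S$ is sufficient; $S$ separates $A$ from $Y$ in $M$; $A$ and $Y$ lie in different components of $\mathrm{An}(Y)$.* The first equivalence is the theorem just quoted. For the second, take a path from $A$ to $Y$ in $M$ that avoids $S$. Each of its edges comes from one hidden arrow or from two hidden arrows with a common head, so $A$ and $Y$ lie in the same component. Conversely, on a path of hidden arrows from $A$ to $Y$ within $\mathrm{An}(Y)$, each member of $S$ is a collider between two unmeasured covariates. Deleting these members leaves a path in $M$ that avoids $S$.

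**(F3)** *Every covariate $C$ on a chordless path from $A$ to $Y$ in $M$ is a confounder.* Let $X$ be the set of covariates in $\mathrm{An}(Y)$ that are not on the path. Then $X\cup\{C\}$ separates $A$ from $Y$ in $M$, and no subset of $X$ does. By (F2), any minimally sufficient subset of $X\cup\{C\}$ contains $C$.

**(F4)** *Let $K$ consist of $A$, $Y$ and the nodes of the ancestral backdoor paths. Every path within $\mathrm{An}(Y)$ between two nodes of $K$ stays in $K$. Every arrow between two nodes of $K$, other than $A\to Y$, lies on an ancestral backdoor path.* Restrict $G$ to $\mathrm{An}(Y)$ and ignore directions. The ancestral backdoor paths, each completed by $A\to Y$, are exactly the cycles through that edge. Two distinct edges lie on a common cycle exactly when they belong to the same block, that is, the same maximal connected subgraph without a cut vertex. So $K$ is the node set of the block containing $A\to Y$. A path between two nodes of a block lies in that block [Diestel (2017), Section 3.1].
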